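# Algebraic Connectivity After Isolating r-Local Byzantine Agents: An Alon–Boppana-Type Limit and Order-Optimal Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well connected can the normal agents remain once their Byzantine neighbors are isolated? This paper studies the question for undirected, unit-weight networks of $N$ agents, where each agent has at most $d=r+k$ links and each normal agent has at most $r$ Byzantine neighbors. For large $d$, $N\ge d^4$ and $k\le d^{1/100}$, every network admits an attack that either disconnects the normal agents or leaves them algebraic connectivity at most $k-\frac1{10}\sqrt{k\ln d}$. Conversely, whenever $d+1$ divides $N$, one $d$-regular network retains $k-O(\sqrt{k\ln(ed/k)})$ against all attacks, for all $r<d$ at once. Hence, for large $r$, $N\ge r^5$ and $0<\lambda\le r^{1/101}$, the least maximum degree that guarantees algebraic connectivity $\lambda$ is $r+\lambda+\Theta(\sqrt{\lambda\ln r}+\ln r)$. The robustness condition previously used for isolation needs maximum degree at least $2r$ and gives no positive bound independent of $N$.

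## I. Introduction

Detection-based resilient protocols identify misbehaving agents, cut the links to them, and continue on the graph that remains. The adversary therefore chooses the graph on which consensus or optimization finally runs. The algebraic connectivity $\lambda_2$ of that graph is the decay rate of disagreement under the linear consensus flow, so a designer needs to know how much of it can be guaranteed in advance.

### A. Related Works and Motivations

Yan, Yan, Lv, Dong and Xia [1] combine self-triggered detection with isolation. They assume an "$(r+1)$-connected" graph, which is an $(r+1)$-robust graph in the terminology of [2], so that the normal agents stay connected. The dissipation term in their Lyapunov estimate is proportional to $\lambda_2$ of the remaining graph, and they use adaptive gains because this number is unknown. Connectivity after isolation is also the basic requirement in [3], [4]. Edge-minimal graphs of maximum robustness are constructed in [5].

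Write the maximum degree as $d=r+k$. Classical tools give two bounds.

- On a noncomplete graph, removing $r$ neighbors of one agent gives $\lambda_2\le k$, by Fiedler's inequality [6].
- On a $d$-regular graph with second adjacency eigenvalue $\vartheta$, interlacing guarantees $\lambda_2\ge k-\vartheta$. This is the usual expander approach to fault tolerance; compare [7].

By the Alon–Boppana theorem [8], $\vartheta\ge2\sqrt{d-1}-o(1)$ as $N\to\infty$. The second bound is thus void for $k<2\sqrt r$ in large networks. This leaves open both the degree that isolation requires and the connectivity that it must cost.

The closest combinatorial work is [9], which finds two mutually nonadjacent subgraphs of large minimum degree in graphs of sufficiently large minimum degree without a fixed biclique. A square-root-logarithmic gain from selecting a principal submatrix is known for Gaussian matrices [10]. Here such a gain is obtained in every graph, subject to a degree constraint at each selected vertex.

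### B. Contributions and Organization

- **A limit for all networks (Theorem 1).** For large $d$, $N\ge d^4$ and $k\le d^{1/100}$, an $r$-local attack can disconnect the normal agents or force a loss of $\frac1{10}\sqrt{k\ln d}$ from Fiedler's bound.
- **A construction (Theorem 2).** A random lift of $K_{d+1}$ loses only $O(\sqrt{k\ln(ed/k)})$, for every $k$ and every attack. The expander bound loses order $\sqrt d$.
- **The required degree (Theorem 3).** For large $r$, $N\ge r^5$ and $0<\lambda\le r^{1/101}$, these results determine the degree needed for a target $\lambda$, including the order of the correction term.

Section II gives the model. Sections III and IV present the attack and the construction, and Section V combines them. Sections VI–VIII contain examples, the conclusion and deferred proofs. No result of [1] is used in the proofs.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_S$ is the indicator vector of $S$, and $y_+=\max\{y,0\}$. Implied constants are absolute.

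## II. Preliminaries

### A. Graph Theory and Supporting Lemmas

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $N$ agents, with adjacency matrix $A$ and neighbor sets $\mathcal N_v$. Let $e(S)$ count the edges inside $S$. Let $\lambda_2(S)$ be the second smallest Laplacian eigenvalue of the subgraph induced by $S$. For $x$ supported on $S$,

$$Q_S(x):=\sum_{uv\in\mathcal E,\ u,v\in S}(x_u-x_v)^2\ \ge\ \lambda_2(S)\Big(\|x\|^2-\frac{(\mathbf 1^Tx)^2}{|S|}\Big).\tag{1}$$

A nonempty set is *$k$-dense* if each of its members has at least $k$ neighbors in it. If $e(U)>k|U|$, then $U$ contains a $k$-dense set, found by repeatedly deleting agents of degree below $k$.

**Lemma 1** (Chernoff bounds and local lemma [11]). Let $Z$ be a sum of independent Bernoulli variables with mean $m$. For $a\ge0$ and $m'\ge m$,

$$\mathbb P(Z\le m-a)\le e^{-a^2/(2m)},\qquad \mathbb P(Z\ge2m')\le e^{-m'/3}.$$

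Moreover, $\mathbb Ee^Z\le e^{2m}$, and hence $\mathbb E(Z-2m-a)_+\le e^{-a}$.

If finitely many events each have probability at most $\gamma$, each is mutually independent of all but $D$ of the others, and $e\gamma(D+1)\le1$, then with positive probability none occurs.

**Lemma 2** (Carlen–Lieb–Loss [12]). A $t\times t$ matrix $F$ with rows $F_i$ satisfies $|\operatorname{perm}F|\le t!\,t^{-t/2}\prod_i\|F_i\|$.

### B. Attack Model

**Definition 1** ([2], [3]). A Byzantine set $\mathcal B\subset\mathcal V$ is *$r$-local* if $|\mathcal N_v\cap\mathcal B|\le r$ for every $v\notin\mathcal B$.

**Remark 1.** This standard definition does not limit $|\mathcal B|$, and the attacks in Section III use that freedom. Read literally, [1, Definition 2] also constrains the neighborhoods of Byzantine agents. Theorem 2 holds under either reading. Theorem 1 and the lower bound of Theorem 3 are asserted only for Definition 1.

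### C. Problem Formulation

As in [1], detection is assumed to succeed, so that exactly the Byzantine agents are isolated. Define

$$\Lambda_r(\mathcal G)=\min\{\lambda_2(S):\ |S|\ge2,\ \mathcal V\setminus S\text{ is }r\text{-local}\}.$$

The condition $\Lambda_r>0$ is the $r$-local form of the $r$-isolatability of [1]. If it fails, silent Byzantine agents can keep one group of normal agents from learning anything about the costs of another. No protocol can then always minimize the total normal cost.

**Problem 1.** Determine the least maximum degree $\Delta(N,r,\lambda)$ of a graph on $N$ agents with $\Lambda_r\ge\lambda$.

Throughout, $r\ge0$ and $k\ge1$ are integers and $d=r+k$. Three facts will be used.

- **(F1)** If all degrees are at most $d$, the complement of any $k$-dense set is $r$-local.
- **(F2)** If all degrees are at least $d$, every nonempty set with $r$-local complement is $k$-dense.
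- **(F3)** If $N\ge r+2$ and $\Lambda_r>0$, all degrees exceed $r$. Otherwise the neighbors of some agent form a disconnecting attack.

## III. An Attack Against Every Sparse Network

**Theorem 1.** There is an absolute $d_0$ with the following property. Let $d\ge d_0$ and $1\le k\le d^{1/100}$. Let $\mathcal G$ have $N\ge d^4$ agents and maximum degree at most $d$.

(a) If $k<\frac14\ln d$, then $\Lambda_r(\mathcal G)=0$.

(b) If $k\ge\frac14\ln d$, then $\Lambda_r(\mathcal G)\le k-\frac1{10}\sqrt{k\ln d}$.

The bound in (b) is positive, so we assume $\Lambda_r>0$ throughout the proof. By (F3), all degrees lie in $(d-k,d]$. By (F1), any two disjoint $k$-dense sets are joined by an edge.

### A. Disconnection

*Proof of Theorem 1(a):* Put each agent in $X$ independently with probability $\gamma=3\ln d/(4d)$. Let $Y$ consist of the agents outside $X$ with no neighbor in $X$. Either $e(X)\le k|X|$ or $e(Y)\le k|Y|$, so

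$$(e(X)-k|X|)\,e(Y)\le k|Y|\,e(X).\tag{2}$$

A given edge lies in $Y$ exactly when $X$ avoids a certain set of at most $2d$ agents. This has probability at least $(1-\gamma)^{2d}$. Conditional on it, the mean of $e(X)-k|X|$ is at least

$$\gamma^2(|\mathcal E|-2d^2)-k\gamma N\ \ge\ \gamma N\big(\tfrac38-\tfrac14-o(1)\big)\ln d\ \ge\ \gamma Nk/3.$$

The mean of the right side of (2) is at most $kN(1-\gamma)^{d-k}\gamma^2|\mathcal E|$. Thus $(1-\gamma)^{d+k}\le3\gamma$. The left side is asymptotic to $d^{-3/4}$, a contradiction. ∎

### B. Construction of the Attack

Now let $k\ge\frac14\ln d$.

**Lemma 3.** Under the standing assumptions:

(i) every $k$-dense set has more than $N/(10d)$ agents;

(ii) $\sum_{v,v'\in\mathcal N_z}|\mathcal N_v\cap\mathcal N_{v'}|\le9kd^2$ for every agent $z$;

(iii) some set $\Gamma$ satisfies $k\le|\mathcal N_v\cap\Gamma|\le400k$ for all $v$, and $|\Gamma|=O(kN/d)$.

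*Proof:* See Section VIII-A. ∎

The adversary leaves normal a few signed *seeds*, together with *followers* whose seed neighbors all have the same sign. It then repairs low degrees using the fixed set $\Gamma$. Put

$$\mu=\tfrac14\min\{k,\ln d\},\quad h=k+3\sqrt{k\ln k},\quad \pi=\frac\mu d,\quad q=\frac hd,\quad \rho=\sqrt{\frac h\mu}.$$

For large $d$ we have $1\le\mu\le k/4$, $e^\mu\le d^{1/4}$ and $\rho^2\le h\le2k$.

1. **Seeds.** Draw independent $\sigma_u\in\{0,\pm1\}$, each sign having probability $\pi/2$. Agent $u$ is a seed if $\sigma_u\ne0$.
2. **Followers.** Define
$$w_v^\pm=\prod_{u\in\mathcal N_v}(1\pm\sigma_u),\qquad w_v=\tfrac12(w_v^++w_v^-).$$
Given $\sigma$, each $v$ with $\sigma_v=0$ and $qw_v\le1$ independently becomes a follower of sign $\pm$ with probability $qw_v^\pm/2$. Let $S_0$ be the set of seeds and followers.
3. **Repair.** Call an agent *deficient* if it has fewer than $k$ follower neighbors. Obtain $S$ from $S_0$ by adding $\mathcal N_z\cap\Gamma$ for every deficient $z\in S_0\cup\Gamma$.

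Every agent of $S_0\cup\Gamma$ has at least $k$ neighbors in $S$, and $S\subseteq S_0\cup\Gamma$. Hence $S$ is always $k$-dense, and $\mathcal V\setminus S$ is an $r$-local attack.

**Lemma 4.** Let $D_y=|\mathcal N_y\cap S_0|$. For all agents $v,y$,

$$\mathbb P(v\text{ is a follower})=q\big(1-O(d^{-1/2})\big),\qquad \mathbb E(D_y-6h)_+=O(k^{-2}).$$

Moreover, $\mathbb E|S\setminus S_0|=O(qNk^{-3})$.

*Proof:* See Section VIII-B. ∎

### C. Algebraic Connectivity After the Attack

*Proof of Theorem 1(b):* Set $x_u=\rho\sigma_u$ on seeds, let $x_v$ be the sign of $v$ on followers, and set $x=0$ elsewhere. By Lemma 4,

$$\mathbb E\|x\|^2=2qN\big(1-O(d^{-1/2})\big).\tag{3}$$

Each $x_v$ has mean zero by symmetry, and coordinates at distance at least three are independent. Thus $\mathbb E(\mathbf 1^Tx)^2\le(d^2+1)\,\mathbb E\|x\|^2$. Lemma 3(i) gives $|S|>d^3/10$, so

$$\mathbb E\big[(\mathbf 1^Tx)^2/|S|\big]=O(1/d)\,\mathbb E\|x\|^2.\tag{4}$$

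An edge $uv$ can contribute to $Q_{S_0}(x)$ in three ways.

- Two followers of opposite signs contribute $4$. The probability is at most $q^2/2$, because $\mathbb E[w_u^+w_v^-]=(1-\pi)^{|\mathcal N_u\cap\mathcal N_v|}\le1$.
- A seed and an adjacent follower necessarily have the same sign, and contribute $(\rho-1)^2$. The probability is at most $2\pi q$, because $\mathbb E[w_v\mid\sigma_u]=1$.
- Two seeds of opposite signs contribute $4\rho^2$, with probability $\pi^2/2$.

Since $\rho^2=q/\pi$, the expected contribution is at most $4q(q+\pi-\sqrt{q\pi})$. Summing over at most $dN/2$ edges gives

$$\mathbb EQ_{S_0}(x)\le2qN\big(h+\mu-\sqrt{h\mu}\big).\tag{5}$$

The repair adds

$$Q_S(x)-Q_{S_0}(x)\le\rho^2\sum_{y\in S\setminus S_0}D_y\le\rho^2\Big(6h|S\setminus S_0|+\sum_{y\in\Gamma}(D_y-6h)_+\Big),$$

whose mean is $O(qN/k)$ by Lemmas 3 and 4.

In every outcome $\lambda_2(S)\ge\Lambda_r$. Taking expectations in (1) and using (3)–(5), we obtain

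$$\Lambda_r\le k-\sqrt{k\mu}+\mu+3\sqrt{k\ln k}+1.$$

*Case 1:* $k\le\ln^2d$. Here $\sqrt{k\mu}-\mu\ge\frac12\sqrt{k\mu}\ge\frac18\sqrt{k\ln d}$. The last two terms are $o(\sqrt{k\ln d})$.

*Case 2:* $k>\ln^2d$. Here $\sqrt{k\mu}=\frac12\sqrt{k\ln d}$ and $3\sqrt{k\ln k}\le\frac3{10}\sqrt{k\ln d}$. Also $\mu+1=o(\sqrt{k\ln d})$.

Both cases give (b). ∎

**Remark 2.** An adversary that merely left a large $k$-regular graph would obtain a loss of about $2\sqrt k$ from [8]. The freedom to choose the survivors multiplies this by a factor of order $\sqrt{\ln d}$, whatever the network.

## IV. Network Design by Random Lifts

### A. The Network

Let $N=(d+1)t$. Divide the agents into $d+1$ groups of size $t$. Join each pair of groups by an independent, uniformly random perfect matching. The result is a simple $d$-regular graph, called a random lift of $K_{d+1}$.

Put $p=1/t$, $\bar A=\mathbb EA$ and $M=A-\bar A$. The entries of $\bar A$ are $p$ between groups and zero within groups. Hence

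$$x^T\bar Ax\le p(\mathbf 1^Tx)^2.\tag{6}$$

**Lemma 5.** Fix a set $\mathcal T$ of at most $N^2$ positive numbers, and let $H(s)=s\ln(eN/s)$. With probability at least $1-1/N$,

$$a^TMb\le2p\theta e^{4\theta\|b\|_\infty}\|a\|^2\|b\|^2+\theta^{-1}\big(\|b\|_1+8H(|U|)\big)\tag{7}$$

for all $\theta\in\mathcal T$, all nonempty $U\subseteq\mathcal V$, and all integer vectors $a,b$ supported on $U$ with $\|a\|_\infty\le1$.

*Proof:* See Section VIII-C. ∎

### B. Guarantee Against All Attacks

**Theorem 2.** There is an absolute $C$ such that, for all $d,t\ge1$, with probability at least $1-1/N$ the random lift satisfies

$$\Lambda_{d-k}(\mathcal G)\ge k-C\sqrt{k\ln(ed/k)}\qquad\text{for all }k=1,\dots,d.$$

*Proof:* For $1\le k\le d$ and $1\le s\le N$, define

$$\ell=\ln\frac{e(d+1)}k,\qquad R=\sqrt{k/\ell},\qquad \psi(s)=1+\tfrac1{10}\Big(\ln\frac{kt}s\Big)_+.$$

Let $\mathcal T$ consist of $1/16$ and the numbers $\psi(s)/(2R)$ for all $k$ and $s$. Assume (7).

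Since $\ell\le2\ln(ed/k)$, the claim is trivial if $R<1$. So let $R\ge1$. Fix a $k$-dense set $S$, and put

$$d_v=|\mathcal N_v\cap S|,\qquad \mathcal D(x)=\sum_{v\in S}d_vx_v^2\ \ge\ k\|x\|^2$$

for $x$ supported on $S$. We show that, for an absolute $C_1$,

$$x^TMx\le C_1\mathcal D(x)/R.\tag{8}$$

Round each nonzero $|x_v|$ independently and without bias to one of the two adjacent integer powers of $2$, keeping its sign. As $M$ has zero diagonal, this preserves $x^TMx$ in expectation. It multiplies $\mathcal D$ by at most $4$. We may therefore assume that all nonzero $|x_v|$ are powers of $2$.

*Step 1: Few agents have atypically low degree.* Put $n=|S|$, $\nu=pn$ and $T=\{v\in S:d_v<\nu/4\}$. If $T\ne\emptyset$, then $\nu>4k\ge4$ and $H(n)\le n\ell$. Also

$$-\mathbf 1_S^TM\mathbf 1_T\ge(\nu-1)|T|-\nu|T|/4\ge\nu|T|/2.$$

Apply (7) with $U=S$, $a=\mathbf 1_S$, $b=-\mathbf 1_T$ and $\theta=1/16$. It bounds the same quantity above by $\nu|T|/4+144n\ell$. Hence $p|T|\le576\ell$.

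Define

$$\Phi=p\sum_{u,v\in S}\min\{x_u^2/R,\ |x_ux_v|\}.$$

Use the first entry of the minimum for $u\notin T$ and the second for $u\in T$. Since $\nu\sum_{v\notin T}x_v^2\le4\mathcal D$, Cauchy–Schwarz gives

$$\Phi\le\frac{4\mathcal D}R+p|T|\,\|x\|^2+2\sqrt{p|T|}\,\|x\|\sqrt{\mathcal D}=O(\mathcal D/R).\tag{9}$$

*Step 2: Coordinates of very different size.* If $|x_u|>R|x_v|$, then $|x_ux_v|\le x_u^2/R$. As $|M_{uv}|\le A_{uv}+p$, these pairs, in both orders, contribute at most $2\mathcal D/R+2\Phi$ to $x^TMx$.

*Step 3: Coordinates of comparable size.* For each nonzero value $\tau$ taken by $|x|$, let $U_\tau=\{v:|x_v|\ge\tau\}$ and $s_\tau=|U_\tau|$. Define the integer vectors

$$a^\tau_v=\frac{x_v}\tau\,\mathbf 1[|x_v|=\tau],\qquad b^\tau_u=a_u^\tau+\frac{2x_u}\tau\,\mathbf 1[\tau<|x_u|\le R\tau].$$

The pairs not treated in Step 2 contribute exactly $\sum_\tau\tau^2(a^\tau)^TMb^\tau$.

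We have $\|b^\tau\|_\infty\le2R$, $H(s)\le10\ell\psi(s)s$ and $\psi(s)e^{4\psi(s)}\le e^5\max\{1,\sqrt{kt/s}\}$. Thus (7), with $U=U_\tau$ and $\theta=\psi(s_\tau)/(2R)$, yields

$$(a^\tau)^TMb^\tau\le\frac{e^5p}R\max\Big\{1,\sqrt{\frac{kt}{s_\tau}}\Big\}\|a^\tau\|^2\|b^\tau\|^2+2R\|b^\tau\|_1+160R\ell s_\tau.\tag{10}$$

Multiply by $\tau^2$ and sum. Geometric series give

$$\sum_\tau\tau^2\|b^\tau\|_1\le4\|x\|^2,\qquad \sum_\tau\tau^2s_\tau\le\tfrac43\|x\|^2.$$

So the last two terms of (10) contribute $O(R\ell\|x\|^2)=O(\mathcal D/R)$.

For the first term, the levels with $s_\tau>kt$ contribute at most $4e^5\Phi$, because $x_u^2/R\le|x_ux_v|$ on the pairs involved.

On the other levels, use $\tau^2\|b^\tau\|^2\le4\|x\|^2$. The numbers $\|a^\tau\|^2$ are the successive increments of $s_\tau$, so

$$\sum_{\tau:\,s_\tau\le kt}\|a^\tau\|^2/\sqrt{s_\tau}\le2\sqrt{kt}.$$

These levels contribute at most $8e^5k\|x\|^2/R=O(\mathcal D/R)$. Together with (9), this proves (8).

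Finally, let $x$ be any real vector supported on $S$ with $\mathbf 1^Tx=0$. By (6) and (8),

$$Q_S(x)=\mathcal D(x)-x^TAx\ge(1-C_1/R)\,\mathcal D(x).$$

Hence $\lambda_2(S)\ge k-C_1\sqrt{k\ell}$, which is trivially true if $C_1>R$. Fact (F2) completes the proof. ∎

**Remark 3.** Splitting pairs by the size of their coordinates goes back to Kahn and Szemerédi [13], and the dyadic rounding is from Bilu and Linial [14]. At $r=0$, Theorem 2 gives the known $O(\sqrt d)$ bound for random lifts [15]. The new content is a loss governed by $k$, uniformly over all surviving subgraphs, however irregular. Gains that need a lower bound on $\lambda_2$ can therefore be fixed before any attack.

## V. Degree Required for a Prescribed Connectivity

**Theorem 3.** There are absolute $r_0$ and $C'$ such that, for $r\ge r_0$, $N\ge r^5$ and $0<\lambda\le r^{1/101}$,

$$\tfrac1{30}\big(\sqrt{\lambda\ln r}+\ln r\big)\le\Delta(N,r,\lambda)-r-\lambda\le C'\big(\sqrt{\lambda\ln r}+\ln r\big).$$

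*Proof:* For the upper bound, let $k=\lceil(\sqrt\lambda+C_2\sqrt{\ln r})^2\rceil$, with $C_2$ a large absolute constant. Write $N=(d+1)t+j$ with $0\le j\le d$. Then $t\ge d$.

Take a lift on $(d+1)t$ agents that satisfies (7) for the set $\mathcal T$ above. Add $j$ new agents, and join each to $d$ old agents of one group, using a different group each time. All degrees are now $d$ or $d+1$.

Any normal set $S$ is $k$-dense, and its old agents form a $(k-1)$-dense set of the lift. Define $\mathcal D$ using degrees in $S$. Let $x$ be supported on $S$ and sum to zero over the old agents.

By (6) and (8), the old edges contribute at most $O(\sqrt{(\ln r)/k})\,\mathcal D(x)$ to $x^TAx$. For an edge from a new agent $u$ to an old agent $v$, use

$$2x_ux_v\le k^{-1/2}x_u^2+k^{1/2}x_v^2.$$

Each old agent meets at most one such edge, so these edges contribute at most $2k^{-1/2}\mathcal D(x)$. The vectors considered form a subspace of codimension one. By Courant–Fischer,

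$$\lambda_2(S)\ge k-C_2\sqrt{k\ln r}\ge\lambda.$$

Thus $\Delta(N,r,\lambda)\le r+k+1$.

For the lower bound, put $d=\Delta(N,r,\lambda)$ and $k=d-r$. By (F3) and the upper bound, $1\le k\le d^{1/100}$ and $N\ge d^4$. Theorem 1 gives $k\ge\frac14\ln r$ and $k-\lambda\ge\frac1{10}\sqrt{k\ln r}$. Therefore

$$k-\lambda\ge\tfrac1{10}\max\big\{\sqrt{\lambda\ln r},\ \tfrac12\ln r\big\}\ge\tfrac1{30}\big(\sqrt{\lambda\ln r}+\ln r\big).\qquad∎$$

**Remark 4.** The graph hypothesis of [1] forces maximum degree at least $2r$. By Stiebitz's theorem [16], if nonnegative integers $a(v)$ satisfy $\deg v\ge2a(v)+1$, then the agents split into two nonempty parts in which each $v$ has at least $a(v)$ neighbors in its own part. An $(r+1)$-robust graph has all degrees above $r$. If they were all below $2r$, the choice $a(v)=\deg v-r$ would contradict robustness. In the range of Theorem 3, this degree can thus be asymptotically halved, and no further saving is possible.

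## VI. Examples

Two elementary examples show that robustness and connectivity after isolation are different design goals.

*A robust but slow network.* Let $r\ge1$. Start from $K_{2r+1}$ and join each new agent to the $r+1$ most recent ones. The graph is $(r+1)$-robust by the growth rule of [2]. Yet (1), with $x_i=i$, gives $\lambda_2=O(r^3/N^2)$ even without an attack.

*A nonrobust network that survives isolation.* The Higman–Sims graph has $100$ agents, degree $22$ and second adjacency eigenvalue $2$. Interlacing gives $\Lambda_{19}\ge1$. By Remark 4, the hypothesis of [1] with $r=19$ needs maximum degree at least $38$.

## VII. Conclusion

For large $r$, $N\ge r^5$ and $0<\lambda\le r^{1/101}$, guaranteeing algebraic connectivity $\lambda$ after isolating any $r$-local set requires maximum degree $r+\lambda+\Theta(\sqrt{\lambda\ln r}+\ln r)$. The bounds are asymptotic, and their constants do not match. The construction covers every $k\le d$, but the matching attack is proved only for $k\le d^{1/100}$. The sharp constant and the remaining range of $k$ are left open.

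## VIII. Appendix

### A. Proof of Lemma 3

(i) Suppose $U$ is $k$-dense and $|U|\le N/(10d)$. At most $N/10$ agents have a neighbor in $U$, and these include $U$ itself. The other agents span at least $(d-k)N/2-dN/10>kN$ edges. They contain a $k$-dense set with no edge to $U$, a contradiction.

(ii) By (i), every set $U$ of at most $2d$ agents has $e(U)\le k|U|$. Put $c_u=|\mathcal N_u\cap\mathcal N_z|$ and $W=\{u:c_u\ge5k\}$. Every $W'\subseteq W$ with $|W'|\le d$ satisfies

$$\sum_{u\in W'}c_u\le2e(W'\cup\mathcal N_z)\le4kd.$$

Hence $|W|<d$ and $\sum_{u\in W}c_u\le4kd$. Since $\sum_uc_u\le d^2$, the sum in (ii) equals

$$\sum_uc_u^2\le d\cdot4kd+5k\cdot d^2=9kd^2.$$

(iii) Select each agent independently with probability $200k/d$. The number of selected neighbors of an agent has mean in $[100k,200k]$. By Lemma 1, it falls outside $[k,400k]$ with probability at most $e^{-40k}\le d^{-10}$. Each such event is mutually independent of all but $d^2$ others, so the local lemma gives $\Gamma$. Double counting gives $(d-k)|\Gamma|\le400kN$. ∎

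### B. Proof of Lemma 4

Let $p_v$ be the probability, given $\sigma$, that $v$ becomes a follower. Then

$$0\le qw_v-p_v\le q^2w_v^2+qw_v|\sigma_v|.$$

Fix $z$. For $v\in\mathcal N_z$, let $\hat w_v^\pm$ be the product $w_v^\pm$ without the factor of $z$. Then $w_v$ is the convex combination

$$w_v=\tfrac{1+\sigma_z}2\,\hat w_v^++\tfrac{1-\sigma_z}2\,\hat w_v^-.\tag{11}$$

Each factor $1\pm\sigma_u$ has mean $1$ and second moment $1+\pi$. Hence $\mathbb E[w_v\mid\sigma_z]=1$ and $\mathbb E[w_v^2\mid\sigma_z]\le e^\mu$. As $w_v$ does not involve $\sigma_v$,

$$\mathbb E[qw_v-p_v\mid\sigma_z]\le q(qe^\mu+\pi)=O(qkd^{-3/4}).\tag{12}$$

This proves the first assertion.

For either sign,

$$\operatorname{Cov}(\hat w_v^\pm,\hat w_{v'}^\pm)=(1+\pi)^{|\mathcal N_v\cap\mathcal N_{v'}|-1}-1\le\pi e^\mu|\mathcal N_v\cap\mathcal N_{v'}|.$$

By (11) and Lemma 3(ii), the variance of $q\sum_{v\in\mathcal N_z}w_v$ given $\sigma_z$ is at most $9kd^2q^2\pi e^\mu=O(k^4d^{-3/4})$. Its conditional mean is $h+O(k^2/d)$. With (12), the variable $m_z=\sum_{v\in\mathcal N_z}p_v$ therefore satisfies

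$$\mathbb E\big[\,|m_z-h|\ \big|\ \sigma_z\big]=O(k^2d^{-3/8})\le d^{-1/3}.\tag{13}$$

Given $\sigma$, the number $F_z$ of follower neighbors of $z$ is a sum of independent Bernoulli variables with mean $m_z$. By Lemma 1 and (13),

$$\mathbb E(F_z-3h)_+\le\mathbb E(F_z-2m_z-h)_++2\,\mathbb E(m_z-h)_+\le e^{-h}+2d^{-1/3}.$$

The number of seed neighbors has mean at most $h$, so its expected excess over $3h$ is at most $e^{-h}$. Adding the two bounds proves the second assertion.

If $m_z\ge h-1$, Lemma 1 gives

$$\mathbb P(F_z<k\mid\sigma)\le e^{-(h-1-k)^2/(2h)}\le k^{-4}.$$

By (13), $\mathbb P(m_z<h-1\mid\sigma_z)\le d^{-1/3}$. Hence $\mathbb P(z\text{ is deficient}\mid\sigma_z)\le2k^{-4}$.

Given $\sigma$, whether $z$ becomes a follower is independent of $F_z$. By Cauchy–Schwarz,

$$\mathbb P(z\text{ is a deficient follower})\le q\,\mathbb E\big[w_z\big(k^{-4}+\mathbf 1[m_z<h-1]\big)\big]\le q\big(k^{-4}+d^{1/8-1/6}\big)\le2qk^{-4},$$

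where the last step uses $k^4\le d^{1/25}$.

The expected number of deficient agents in $S_0\cup\Gamma$ is thus at most $2k^{-4}(\pi N+qN+|\Gamma|)=O(qNk^{-4})$. Each adds at most $400k$ agents, which proves the last assertion. ∎

### C. Proof of Lemma 5

Let $\omega_{uv}$ be real weights, and let $\phi$ be the random matching between two groups. By Lemma 2,

$$\mathbb E\prod_ue^{\omega_{u\phi(u)}}\le\prod_u\Big(p\sum_ve^{2\omega_{uv}}\Big)^{1/2}\le\exp\Big(\frac p2\sum_{u,v}(e^{2\omega_{uv}}-1)\Big).$$

Multiply over all pairs of groups, subtract the mean in the exponent, and use $e^y-1-y\le\frac12y^2e^{|y|}$. This gives

$$\mathbb E\exp\sum_{\{u,v\}}M_{uv}\omega_{uv}\le\exp\Big(p\sum_{\{u,v\}}\omega_{uv}^2e^{2|\omega_{uv}|}\Big).$$

Take $\omega_{uv}=\theta(a_ub_v+a_vb_u)$. Then $|\omega_{uv}|\le2\theta\|b\|_\infty$ and $\sum\omega_{uv}^2\le2\theta^2\|a\|^2\|b\|^2$. By Markov's inequality, (7) fails for a given $(\theta,U,a,b)$ with probability at most $e^{-\|b\|_1-8H(|U|)}$.

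For $|U|=s$ there are at most $e^{H(s)}$ sets $U$ and $3^s$ vectors $a$, and $\sum_{b\in\mathbb Z^U}e^{-\|b\|_1}\le3^s$. Since $H(s)\ge\max\{s,\ln N\}$, the total failure probability is at most

$$N^2\sum_{s=1}^N9^se^{-7H(s)}\le N^2\sum_{s=1}^Ne^{-4H(s)}\le1/N.\qquad∎$$
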